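# Model-Free Output Observers for Systems Over Finite Alphabets: Sharp Exponents for Linear Dynamics with ρ(A) ≤ 1 and Polyhedral Quantizers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study exact prediction of the quantized output of a linear system whose input takes finitely many values. We assume that the state matrix has spectral radius at most one and that the quantizer is polyhedral. The input sequence and the initial state are arbitrary. We show that a single observer, which knows only the two alphabets, makes $O(T^{2/3+\varepsilon})$ errors in $T$ steps on every such plant, for every $\varepsilon>0$. Knowing the plant reduces this to $O(T^{1/2+\varepsilon})$. For bounded order and a bounded number of quantizer hyperplanes, one finite state machine with $O(\gamma^{-2-\varepsilon})$ bits of memory attains error rate $\gamma$ on all such plants. The constants depend on $\varepsilon$, the order, the number of hyperplanes and the alphabet sizes, but not on the plant parameters. None of the exponents $2/3$, $1/2$ and $2$ can be lowered. This is shown for one fixed input alphabet, using second order Schur-stable plants with a binary sensor and poles allowed to approach the unit circle.

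## 1. Introduction

We consider a discrete-time linear time-invariant (LTI) system that is driven by a finite-valued input and measured through a finite-valued quantizer. Fan and Tarraf [1] pointed out that the state of such a plant cannot be recovered from a finite record. They proposed to judge an observer by how well it predicts the next output symbol. Their motivation came from control design, where a finite state approximation of the plant acts as its observer [2]. They gave sufficient conditions for eventually exact prediction, most notably a positive distance between the forced response and the discontinuities of the quantizer. They also exhibited unstable plants on which every observer errs with positive frequency.

Those observers are built from the exact plant parameters. This appears unavoidable when the response can approach a discontinuity, because an arbitrarily small modeling error can then change the output symbol. We ask how many errors must be made in this situation, and how many of them are due to not knowing the model.

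State information in quantized outputs and the related inversion problem have been studied for known plants [3], [4]. Identification from binary sensors [5] uses designed inputs or noise assumptions. DasGupta and Sontag [6] bounded the sample complexity of learning the sign of the output of a linear system from independent examples. Online prediction for plants with $\rho(A)\le1$ has been developed for real-valued outputs and squared loss [7], [8].

For discontinuous outputs there is a classical obstruction: an adversary with real-valued inputs can bisect an unknown threshold and force an error at every step [9]. Recent work avoids it by adding randomness, either through smoothing noise [10] or through a stochastic model of the data [11]. Combinatorial characterizations of predictability for general classes of dynamical systems with observed state appear in [12]. We know of no earlier sublinear worst-case bound on symbol errors for unknown LTI plants of general order without a margin or a noise assumption.

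Our contributions, for plants with $\rho(A)\le 1$ and polyhedral quantizers, are the following.

1. We construct one observer, independent of the plant, its order and its quantizer, that makes $O(T^{2/3+\varepsilon})$ errors on every trajectory.
2. We show that a known plant admits $O(T^{1/2+\varepsilon})$ errors, uniformly in its parameters.
3. For given bounds on the order and the number of hyperplanes, we construct a model-free finite state observer with error rate $\gamma$ and $2^{O(\gamma^{-2-\varepsilon})}$ states.
4. We prove lower bounds with the same three exponents, for a fixed input alphabet and second order Schur-stable plants with no prescribed stability margin.

The main difficulty is uniformity in the real parameters, which may satisfy approximate relations to arbitrarily high precision. We handle it by counting orders of magnitude, with tools from Diophantine geometry.

*Organization:* Section 2 describes the plants and Section 3 the observers. Section 4 contains the upper bounds and Section 5 the lower bounds. Section 6 gives examples and Section 7 lists open questions.

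*Notation:* We write $\rho(A)$ for the spectral radius and call $A$ Schur-stable if $\rho(A)<1$. The function $\operatorname{sgn}$ takes values in $\{-1,0,1\}$, and $\log$ has base two. The *scale* of a real number $v\ne0$ is the integer power of two $\eta$ with $\eta\le|v|<2\eta$. For a finite set $X\subset\mathbb R$, $\operatorname{sc}(X)$ is the number of distinct scales of its nonzero elements.

## 2. Systems of Interest

Fix finite alphabets $\mathcal U\subset\mathbb R^m$ and $\mathcal Y$. A plant $P$ is described by
$$
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Q(Cx_t+Du_t),\tag{1}
$$
where $x_t\in\mathbb R^n$, $u_t\in\mathcal U$ and $y_t\in\mathcal Y$. A *trajectory* of $P$ is a pair $(\mathbf u,\mathbf y)$ generated from some $x_0\in\mathbb R^n$.

The quantizer is *polyhedral with $r$ hyperplanes* if
$$
Q(\tilde y)=\Gamma\big(\operatorname{sgn}L_1(\tilde y),\dots,\operatorname{sgn}L_r(\tilde y)\big)
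$$
for affine functions $L_i$ and a map $\Gamma:\{-1,0,1\}^r\to\mathcal Y$. This includes scalar and componentwise quantizers with finitely many thresholds, under any convention at the thresholds.

Let $\mathcal P_{n,r}$ be the class of plants (1) of order $n$ with $\rho(A)\le1$ and such a quantizer. Jordan blocks on the unit circle are allowed. The entries of the matrices, the thresholds and the initial state are not assumed bounded. After adding unused states and hyperplanes, the classes increase with $n$ and $r$.

Each $L_i$ defines a *channel*, by which we mean a system
$$
x_{t+1}=Ax_t+Bu_t,\qquad z_t=cx_t+d(u_t),\tag{2}
$$
with output $\operatorname{sgn}z_t$. Here $c$ is a row vector and $d:\mathcal U\to\mathbb R$.

## 3. Output Observers

### 3.1 Measures of Performance

As in [1], an *observer* is a system
$$
q_{t+1}=\mathsf f(q_t,u_t,y_t),\qquad \hat y_t=\mathsf g(q_t,u_t)\in\mathcal Y,
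$$
with state set $\mathcal Q$ and a fixed initial state. It is *finite state* if $\mathcal Q$ is finite. Along a trajectory, put
$$
\operatorname{err}_T=\#\{0\le t<T:\hat y_t\ne y_t\}.
$$

**Definition 1.** An observer has *error rate $\gamma$* on $P$ if $\sup_T(\operatorname{err}_T-\gamma T)<\infty$ along every trajectory of $P$.

*Remark.* In [1], $\mathcal Y$ lies in a Euclidean space, and $\gamma'$ is an observation gain bound if the sums $\sum_{t\le T}(\|y_t-\hat y_t\|-\gamma'\|u_t\|)$ are bounded above along each trajectory. If $0\notin\mathcal U$, error rate $\gamma$ gives the gain bound $\gamma\operatorname{diam}(\mathcal Y)/\min_{u\in\mathcal U}\|u\|$.

### 3.2 Covers

**Definition 2.** A *predictor of length $T$* is a map $\psi$ that assigns an output symbol to each input word $u_0\dots u_t$ with $t<T$. A set $\Psi$ of such predictors *covers* a plant or a channel if, for every trajectory, some $\psi\in\Psi$ gives its first $T$ outputs correctly. It covers a class if it covers each member.

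Covers of this kind are standard in online learning [14]. The weighted majority algorithm of Littlestone and Warmuth [13] turns them into observers.

**Lemma 1.** Give the predictors of length $T$ weights $w(\psi)\ge0$ with sum at most one. There is an observer with the following property. On any input-output word of length at most $T$ on which some $\psi$ with $w(\psi)>0$ errs $k$ times, the observer errs at most $3\big(k+\log(1/w(\psi))\big)$ times.

*Proof.* Predict a symbol of largest total weight, and then halve the weight of each predictor that was wrong. When the observer errs, at least half the weight was wrong, so the total is multiplied by at most $3/4$. After $N$ errors, $2^{-k}w(\psi)\le(3/4)^N\le2^{-N/3}$. ∎

## 4. Model-Free Output Observability

### 4.1 Main Results

In this subsection the implied constants depend only on $n$, $r$, $|\mathcal U|$, $|\mathcal Y|$ and $\varepsilon$. We start with a known plant.

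**Theorem 1.** Every $P\in\mathcal P_{n,r}$ has an observer such that, for every $\varepsilon>0$, every trajectory and every $T\ge1$,
$$
\operatorname{err}_T=O(T^{1/2+\varepsilon}).
$$

Our main result removes all knowledge of the plant.

**Theorem 2.** There is an observer, depending only on $\mathcal U$ and $\mathcal Y$, such that for all $n$, $r$ and $\varepsilon>0$, every $P\in\mathcal P_{n,r}$, every trajectory of $P$ and every $T\ge1$,
$$
\operatorname{err}_T=O(T^{2/3+\varepsilon}).
$$
If $k$ of the first $T$ output measurements supplied to the observer are corrupted arbitrarily, the bound increases by at most $4k$.

The next statement follows from Theorem 2 and the remark after Definition 1.

**Corollary 1.** If $0\notin\mathcal U$, one observer attains every positive observation gain bound on every plant with $\rho(A)\le1$ and a polyhedral quantizer. Thus all these plants are asymptotically output observable in the sense of [1], by a common observer.

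For a prescribed error rate, finite memory suffices.

**Theorem 3.** For all $n$, $r$, $\varepsilon>0$ and $\gamma\in(0,1)$, there is a finite state observer with
$$
\log|\mathcal Q|=O(\gamma^{-2-\varepsilon})
$$
that has error rate $\gamma$ on every plant in $\mathcal P_{n,r}$.

The exponents arise as follows. Divide time into blocks of length $S$. Changing the inputs within a block can move $z_t$ on only about $S$ different scales. For a known plant, we show that each scale needs very few corrections over the entire horizon, and that each block needs only $O(\log T)$ further bits. The total cost is roughly $S+T/S$, which gives $T^{1/2}$.

For an unknown plant, $O(S)$ bits specify all its possible behaviors on a block of length $S$. Each block then costs roughly $\sqrt S$ by the known-plant bound. The total is roughly $S+T/\sqrt S$, which gives $T^{2/3}$.

### 4.2 Derivation of Main Results

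Call a set *definable* if it is globally subanalytic. These are the sets obtained from semialgebraic sets, and from graphs of analytic functions restricted to compact boxes, by Boolean operations, products and projections. A function is definable if its graph is. For $Z\subset\mathbb R^a\times\mathbb R^k$, let $Z_y$ be the fiber over $y\in\mathbb R^a$. We use three published results.

**(F1) Preparation** ([19]; see [20, Theorem 2.1] for this form). Let $F:\mathbb R^b\times\mathbb R\to\mathbb R$ be definable. Its domain is a finite union of definable sets, on each of which
$$
F(v,x)=h(v)\,|x-\theta(v)|^{\sigma}\,U(v,x),\qquad x\ne\theta(v),\qquad |U(v,x)-1|<\tfrac12,
$$
with $\sigma\in\mathbb Q$ and $h,\theta:\mathbb R^b\to\mathbb R$ definable.

**(F2) Uniform parametrization** [17, Section 5]. Let $Z\subset\mathbb R^a\times(0,1)^k$ be definable with fibers of dimension less than $k$, and let $s\ge1$. There is $J$ such that every fiber is covered by the images of at most $J$ maps $\phi:(0,1)^{k-1}\to(0,1)^k$ of class $C^s$, whose partial derivatives of order at most $s$ are bounded by one.

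**(F3) Sign patterns** [22], [23]. A list of $N$ real polynomials of degree at most $d\ge1$ in $k$ variables takes at most $O((Nd)^k)$ sign patterns in $\{-1,0,1\}^N$. The constant depends only on $k$.

#### Counting scales

The first count is due to Goemans; see [15]. We include a short proof.

**Lemma 2.** For $p\ge2$ and $h\in\mathbb R^p$, the set $X=\{h\cdot w:w\in\{-1,0,1\}^p\}$ satisfies $\operatorname{sc}(X)=O(p\log p)$, with an absolute constant.

*Proof.* Taking every second scale gives $N\ge\operatorname{sc}(X)/2$ positive elements of $X$, each more than twice the next. Their $2^N$ subset sums are distinct. Each sum has the form $h\cdot w$ with $w\in\{-N,\dots,N\}^p$. Hence $2^N\le(2N+1)^p$. ∎

The next lemma applies the determinant method of Bombieri and Pila [16] and Pila and Wilkie [17] to points near a definable set. Habegger [18] developed a general theory of such approximations. We prove the version that we need, which is uniform in unbounded parameters. For an integer $T\ge2$, put $\mathbb Z_T^k=\mathbb Z^k\cap[-T,T]^k$.

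**Lemma 3.** Let $Z\subset\mathbb R^a\times\mathbb R^k$ be definable with fibers of dimension less than $k$, and let $\varepsilon>0$. There are $d,\lambda\ge1$ such that, for all $y$ and $T$, the points of $\mathbb Z_T^k$ within distance $T^{-\lambda}$ of a point of $Z_y$ lie on the zero sets of $O(T^\varepsilon)$ nonzero polynomials of degree at most $d$. The constant depends only on $Z$ and $\varepsilon$.

*Proof.* For $k=1$ the fibers have uniformly bounded cardinality, and we take $d=\lambda=1$.

Let $k\ge2$. Put $L=\binom{d+k}{k}$ and $s=\lceil3kd/\varepsilon\rceil$. The number of monomials of degree less than $s$ in $k-1$ variables is $O(d^{k-1})$, while $L\ge d^k/k!$. Fix $d$ so that this number is at most $L/2$, and put $\lambda=3d$.

Let $\iota_T(x)=x/(4T)+(\frac12,\dots,\frac12)$. Apply (F2) to the family $\iota_T(Z_y)\cap(0,1)^k$, with parameters $(y,T)$. For each integer point $q$ under consideration, $\iota_T(q)$ is within $T^{-3d}$ of some $\phi(\xi)$. Divide $(0,1)^{k-1}$ into $O(T^\varepsilon)$ cubes of side at most $T^{-\varepsilon/k}$. Group the points $q$ according to the map $\phi$ and the cube containing $\xi$.

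Take $L$ points of one group. Form the $L\times L$ matrix of values of all monomials of degree at most $d$ at their images under $\iota_T$. Expand each monomial of $\phi$ to degree $s-1$ about the center of the cube. This writes the matrix as one of rank at most $L/2$, plus an error of norm
$$
O(T^{-s\varepsilon/k}+T^{-3d})=O(T^{-3d}).
$$
Thus at least $L/2$ singular values are $O(T^{-3d})$, and the others are $O(1)$. The determinant is therefore $O(T^{-3dL/2})$.

The determinant is also an integer multiple of $(4T)^{-dL}$, so it vanishes once $T$ exceeds a constant. The monomial vectors of the group then fail to span $\mathbb R^L$, and one nonzero polynomial of degree at most $d$ vanishes on the whole group. For bounded $T$ there are only $O(1)$ points. ∎

**Lemma 4.** Let $F:\mathbb R^a\times\mathbb R^k\to\mathbb R$ be definable, and let $\varepsilon>0$. Then
$$
\operatorname{sc}\{F(y,q):q\in\mathbb Z_T^k\}=O(T^\varepsilon),
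$$
with a constant that depends on $F$ and $\varepsilon$ but not on $y$.

*Proof.* We use induction on $k$, for all $a$, $F$ and $\varepsilon$ at once. The case $k=0$ is trivial. Write $q=(q',q_k)$ and apply (F1) in the last variable. It suffices to treat one of the resulting sets. On it, $|F|$ is within a factor two of
$$
|h(y,q')|\,|q_k-\theta(y,q')|^\sigma .
$$
Let $d,\lambda$ be given by Lemma 3 for the graph of $\theta$. There are three kinds of points $q$.

(i) If $|\theta|>2T$, then $|F|$ is within a constant factor of $|h||\theta|^\sigma$. This is a definable function of $(y,q')$, so these points give $O(T^\varepsilon)$ scales by induction.

(ii) If $|\theta|\le2T$ and $|q_k-\theta|>T^{-\lambda}$, then $|F|$ is within a factor $T^{O(1)}$ of $|h|$. By induction, these points give $O(T^\varepsilon\log T)$ scales.

(iii) The remaining points lie on the zero sets of $O(T^\varepsilon)$ nonzero polynomials $G$ of degree at most $d$. Suppose $G(q)=0$. By considering a derivative of least order that does not vanish at $q$, we find a derivative $G'$ of $G$, possibly $G$ itself, and an index $i$ with $G'(q)=0$ and $\partial_iG'(q)\ne0$. Thus, for some $j\le d$, the coordinate $q_i$ is the $j$th smallest real root of the nonzero univariate polynomial obtained from $G'$ by fixing the other coordinates.

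This root, set to zero where it is undefined, is a semialgebraic function of those coordinates and the coefficients of $G'$. Substituting it in $F$ gives one of $kd$ fixed definable functions of $k-1$ integer variables, with the coefficients of $G'$ as extra parameters. Each $G$ has $O(1)$ nonzero derivatives, so by induction it contributes $O(T^\varepsilon)$ scales.

The total is $O(T^{2\varepsilon})$, and $\varepsilon$ is arbitrary. ∎

#### Extrapolating the free response

**Definition 3.** Let $V$ be a vector space of real sequences. A finite set $I\subset\mathbb N$ is *$K$-escaping for $V$* if, for each $t\in I$, some $f\in V$ satisfies
$$
|f(t)|>K,\qquad |f(s)|\le1\quad\text{for all }s\in I\text{ with }s<t.
$$

Subsets of escaping sets are escaping. The notion is a scale-free variant of the eluder dimension of Russo and Van Roy [21], from whom we also borrow the sorting into bins used below.

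**Lemma 5.** Let $\rho(A)\le1$ and $V=\{(cA^tx)_{t\ge0}:x\in\mathbb R^n\}$. Every $4n^2$-escaping set for $V$ contained in $\{0,\dots,T-1\}$ has $O(T^\varepsilon)$ elements. The constant depends only on $n$ and $\varepsilon$.

*Proof.* Lemma 4 does not apply directly, because a decaying mode may pass through $T$ scales. We first separate the decay rates.

*Step 1: grouping the modes.* Discard the times less than $n$, so that zero eigenvalues play no role. Let $N$ times remain, and assume $N\ge1$. Let $1\ge\varrho_1>\dots>\varrho_l>0$ be the distinct moduli of the nonzero eigenvalues, and put $\kappa_i=\ln(\varrho_i/\varrho_{i+1})$.

For $i=1,\dots,l-1$ in turn, partition $\mathbb R$ into intervals of length $1/\kappa_i$. A set of $N'$ times has a subset of at least $\sqrt{N'}$ times that either lies in one interval or meets each interval at most once. Pass to such a subset, and in the second case call $i$ a *break*. The final set $I$ satisfies $|I|\ge N^{1/2^n}$.

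The breaks cut the list of moduli into at most $n$ groups. Let $\mu_a$ be the largest modulus in group $a$. Let $W_a$ be the space of sequences $\mu_a^{-t}cA^tx$, where $x$ ranges over the real generalized eigenspace of that group. Then $\dim W_a\le n$, and every $f\in V$ can be written on $I$ as
$$
f(t)=\sum_a\mu_a^t\,g_a(t),\qquad g_a\in W_a.\tag{3}
$$

Put $t_*=\min I$. Every $g\in W_a$ has the form
$$
g(t)=\sum_{j=1}^n e^{-\chi_j(t-t_*)}\big(p_j(t)\cos\omega_jt+\tilde p_j(t)\sin\omega_jt\big),
$$
with real polynomials of degree less than $n$ and $0\le\omega_j<2\pi$. Since a group contains no break, $0\le\chi_j(t-t_*)\le n$ on $I$. Replace $\omega_jt$ by $\omega_jt-2\pi m_j$, where $m_j=\lfloor\omega_jt/2\pi\rfloor\le T$. The exponential, sine and cosine are now evaluated on fixed compact intervals.

Hence $g(t)$ is a value of one definable function, depending only on $n$, at the integer point $(t,m_1,\dots,m_n)$. All other data are real parameters. The same holds for determinants of such values. Lemma 4 gives $R=O(T^\varepsilon)$ such that, for all $k\le n$ and $g^1,\dots,g^k\in W_a$,
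$$
\operatorname{sc}\big\{\det\big(g^i(s_j)\big)_{i,j\le k}:s_1,\dots,s_k\in I\big\}\le R.\tag{4}
$$

*Step 2: one group.* We claim that a subset $\{t_1<t_2<\cdots\}$ of $I$ that is $2n$-escaping for $W_a$ has at most $nR$ elements.

Let $e_t$ be evaluation at $t$, regarded as a functional on $W_a$. Note that $e_{t_1}\ne0$. The indices $j$ fall into at most $n$ runs, on each of which the span of $e_{t_1},\dots,e_{t_j}$ is constant. Fix a run, let $k$ be the dimension of this span, and choose $g^1,\dots,g^k\in W_a$ that give coordinates on it. Let $\Delta_j>0$ be the largest absolute value of the determinant in (4) over times chosen from $t_1,\dots,t_j$.

Suppose $j-1$ and $j$ lie in the run. Write $e_{t_j}=\sum_i\beta_ie_{s_i}$, where $s_1,\dots,s_k$ attain $\Delta_{j-1}$. The escaping property gives $\sum_i|\beta_i|>2n$, so some $|\beta_i|>2$. Replacing $s_i$ by $t_j$ shows that $\Delta_j>2\Delta_{j-1}$. By (4), the run has at most $R$ indices. This proves the claim.

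*Step 3: different groups rarely cancel.* Fix $f$ as in (3). Call $t\in I$ *exceptional for $f$* if two nonzero terms of (3), say those with indices $a<b$, have absolute values within a factor $2n$ of each other.

In that case $t\ln(\mu_a/\mu_b)$ is within $\ln(4n)$ of the logarithm of the ratio of the scales of $g_b(t)$ and $g_a(t)$. By (4) with $k=1$, this ratio has at most $R^2$ values. Also $\ln(\mu_a/\mu_b)\ge\kappa_i$ for some break $i$. Each value of the ratio therefore confines $t$ to an interval of length $O(1/\kappa_i)$, which contains $O(1)$ points of $I$.

Thus every $f$ has at most $X=O(R^2)$ exceptional times. At all other times in $I$,
$$
|f(t)|\ge\tfrac12\max_a\mu_a^t|g_a(t)|.\tag{5}
$$

*Step 4: conclusion.* For $t\in I$, take $f$ as in Definition 3. Some index $a=a(t)$ satisfies $\mu_a^t|g_a(t)|>4n$. Put $g=\frac12\mu_a^tg_a\in W_a$, with this fixed $t$. Then $|g(t)|>2n$. For each earlier time $s\in I$ that is not exceptional for $f$, (5) gives
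$$
|g(s)|\le\mu_a^{t-s}\le1.
$$
This is where $\rho(A)\le1$ is used.

For each $a$, sort the times with $a(t)=a$, in increasing order, into $X+1$ bins. Place $t$ in a bin that contains no earlier time exceptional for its $f$. Each bin is then $2n$-escaping for $W_a$. By Step 2,
$$
|I|\le n(X+1)\,nR=O(T^{3\varepsilon}).
$$
Since $N\le|I|^{2^n}$ and $\varepsilon$ is arbitrary, the lemma follows. ∎

#### A small cover for one plant

**Lemma 6.** Every channel (2) with $\rho(A)\le1$ has a cover $\Psi$ of length $T$ with $\log|\Psi|=O(T^{1/2+\varepsilon})$. The constant depends only on $n$, $|\mathcal U|$ and $\varepsilon$.

*Proof.* We may assume $T\ge2$. An encoder who knows $x_0$ and the whole input will write a message. A decoder who knows the channel will recover $\operatorname{sgn}z_t$ from the message and $u_0,\dots,u_t$. Each message defines a predictor, whose output is arbitrary when decoding fails. It therefore suffices to bound the length of the message.

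*Thresholds.* Divide time into blocks of length $S=\lceil\sqrt T\rceil$. Write
$$
z_t=f(t)-\vartheta_t,\qquad f(t)=cA^tx_0,\qquad \vartheta_t=-d(u_t)-\sum_{s<t}cA^{t-1-s}Bu_s.
$$
For $t$ in the block starting at $t_0$, let $\Theta_t$ be the set of values of $\vartheta_t$ as $u_{t_0},\dots,u_t$ vary, with the earlier inputs fixed. The decoder knows all the sets $\Theta_t$ of a block when that block begins.

A difference of two elements of $\Theta_t$ is a combination, with coefficients in $\{-1,0,1\}$, of the $S|\mathcal U|$ numbers
$$
d(u),\qquad cA^kBu\qquad(u\in\mathcal U,\ 0\le k\le S-2).
$$
Let $\eta_1>\dots>\eta_R$ be the scales of all such combinations. This list is the same for every $t$, and $R=O(S\log S)$ by Lemma 2. Any two elements of $\Theta_t$ differ by less than $2\eta_1$. For $\ell\ge2$ and $\vartheta,\vartheta'\in\Theta_t$,
$$
|\vartheta-\vartheta'|<\eta_{\ell-1}\quad\Longrightarrow\quad|\vartheta-\vartheta'|<2\eta_\ell.\tag{6}
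$$

*First part of the message.* Say that $t$ is *$\ell$-close* if $\operatorname{dist}(f(t),\Theta_t)\le2\eta_\ell$. The decoder will compute numbers $v_{t,\ell}$, in lexicographic order of $(t,\ell)$, such that
$$
t\text{ is }\ell\text{-close}\quad\Longrightarrow\quad|v_{t,\ell}-f(t)|\le\eta_\ell.\tag{7}
$$

Put $K=4n^2$, and let $V$ be as in Lemma 5. For each $\ell$, the decoder keeps a list of samples $(s,v)$ satisfying $|f(s)-v|\le\eta_\ell/(2K)$. The list starts empty and is retained across blocks. By a fixed rule, the decoder selects $\hat f_\ell\in V$ that fits all these samples to the same accuracy. Such an element exists, since $f$ is one.

By default, $v_{t,\ell}=\hat f_\ell(t)$. If this would violate (7), the encoder writes a *correction* labeled $(t,\ell)$, as follows. Choose $\vartheta\in\Theta_t$ with $|f(t)-\vartheta|\le2\eta_\ell$.

- If $\ell=1$, put $\vartheta'=\min\Theta_t$.
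- If $\ell\ge2$, then $t$ is also $(\ell-1)$-close, so $|\vartheta-v_{t,\ell-1}|\le2\eta_{\ell-1}$. The correction gives the integer $i\in\{-2,\dots,2\}$ with $\vartheta\in v_{t,\ell-1}+\eta_{\ell-1}[i,i+1)$. Let $\vartheta'$ be the least element of $\Theta_t$ in this interval.

In both cases the decoder knows $\vartheta'$, and $|\vartheta-\vartheta'|<2\eta_\ell$, by (6) when $\ell\ge2$. Hence $|f(t)-\vartheta'|\le4\eta_\ell$. The correction also gives an integer $j$, with $|j|\le4K$, such that $v=\vartheta'+j\eta_\ell/K$ is within $\eta_\ell/(2K)$ of $f(t)$. The decoder sets $v_{t,\ell}=v$ and adds $(t,v)$ to the list for level $\ell$. This establishes (7).

Just before a correction at $(t,\ell)$, the sequence $K(f-\hat f_\ell)/\eta_\ell\in V$ has absolute value greater than $K$ at $t$. It has absolute value at most one at all earlier correction times of that level. The correction times of each level therefore form a $K$-escaping set. By Lemma 5 there are $O(RT^\varepsilon)$ corrections in all, and each takes $O(\log T)$ bits.

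*Second part of the message.* Define $\Theta_t'\subset\Theta_t$ as follows. It contains $\max\Theta_t$. For each $\ell\le R$ and each integer $i$ with $|i|\le6$, it also contains the largest element of $\Theta_t$ not exceeding $v_{t,\ell}+i\eta_\ell/2$, if there is one. Thus $|\Theta_t'|\le13R+1$.

Suppose that $\Theta_t$ has an element not exceeding $f(t)$, and let $a$ be the largest one. We claim that $a\in\Theta_t'$. This is clear if $a=\max\Theta_t$. Otherwise let $a'$ be the next element, and let $\eta_\ell$ be the scale of $a'-a$. Then $t$ is $\ell$-close. By (7), the interval $[a,a')$ lies within $3\eta_\ell$ of $v_{t,\ell}$. Its length is at least $\eta_\ell$, so it contains one of the points $v_{t,\ell}+i\eta_\ell/2$. This proves the claim.

It follows that the signs of $f(t)-\vartheta$ for $\vartheta\in\Theta_t'$ determine the signs for all $\vartheta\in\Theta_t$. Indeed, if all the former are negative, so are all the latter. Otherwise they identify $a$ and the sign at $a$.

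Over one block, the quantities $f(t)-\vartheta$ with $\vartheta\in\Theta_t'$ are at most $S(13R+1)$ affine functions of $x_0$. The decoder knows these functions at the start of the block. By (F3) they have $T^{O(1)}$ sign patterns, so the encoder can specify the true pattern with $O(\log T)$ bits. At time $t$, the decoder computes $\vartheta_t\in\Theta_t$ from the inputs and reads off $\operatorname{sgn}z_t$.

The whole message has length
$$
O\big(T^\varepsilon S\log S\log T+(T/S)\log T\big)=O(T^{1/2+2\varepsilon}).\qquad\blacksquare
$$

#### A small collection of covers for all plants

**Lemma 7.** For all $n$, $r$, $\varepsilon>0$ and $S\ge1$, there is a list of $2^{O(S)}$ sets of predictors of length $S$, each of cardinality $2^{O(S^{1/2+\varepsilon})}$, such that every $P\in\mathcal P_{n,r}$ is covered by one set in the list.

*Proof.* The *$S$-behavior* of a channel is the set of its input-output words of length $S$, over all initial states. We count the possible $S$-behaviors by sign patterns in the parameters, in the spirit of [6].

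An input-output word belongs to the behavior exactly when $S$ convex subsets of $\mathbb R^n$ have a common point. Each subset prescribes the sign of one affine function $x_0\mapsto z_t$. By Helly's theorem, it suffices to test the subfamilies of at most $n+1$ sets. By the Tarski–Seidenberg theorem, each test is decided by the signs of $O(1)$ fixed polynomials in the coefficients of those affine functions.

These coefficients are polynomials of degree at most $S$ in $O(1)$ parameters, namely the entries of $A$, $c$, $Bu$ and $d(u)$ for $u\in\mathcal U$. The $S$-behavior is therefore determined by the signs of $O(|\mathcal U|^SS^{n+1})$ polynomials of degree $O(S)$ in these parameters. By (F3), there are $2^{O(S)}$ behaviors.

Whether a set of predictors covers a channel depends only on its $S$-behavior. For each behavior that occurs with $\rho(A)\le1$, choose one cover from Lemma 6. Given $r$ of these covers and a map $\Gamma$, combine $r$ predictors, one from each cover, through $\Gamma$. The resulting sets have the required number and size, and one of them covers any given plant. ∎

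In the proofs below we use that every time shift of a trajectory is again a trajectory, since the initial state is unrestricted.

*Proof (Theorem 1).* Divide time into epochs of lengths $1,2,4,\dots$. In each epoch, apply Lemma 1 with uniform weights on a smallest cover of $P$ of that length. By Lemma 7, an epoch of length $2^j$ contributes $O(2^{j(1/2+\varepsilon)})$ errors. Sum over the epochs that start before $T$. ∎

*Proof (Theorem 2).* We first cover the whole class $\mathcal P_{n,r}$. Divide $\{0,\dots,T-1\}$ into blocks of length $S=\lceil T^{2/3}\rceil$. Choose one set in the list of Lemma 7, and then one predictor from that set for each block. The resulting predictors cover $\mathcal P_{n,r}$. The logarithm of their number is
$$
O\big(S+\lceil T/S\rceil S^{1/2+\varepsilon}\big)=O(T^{2/3+\varepsilon}).
$$

Let $\Psi_{n,T}$ be a smallest cover of $\mathcal P_{n,n}$ of length $T$. Use the same epochs as before. In the epoch of length $2^j$, spread a total weight $2^{-n}$ uniformly over $\Psi_{n,2^j}$ for each $n\ge1$, add these weights, and apply Lemma 1. This observer depends only on the alphabets.

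Let $P\in\mathcal P_{n,r}$ and $n'=\max\{n,r\}$. If $k_j$ measurements are corrupted in epoch $j$, the observer disagrees with the measurements at most
$$
3\big(k_j+n'+\log|\Psi_{n',2^j}|\big)
$$
times in that epoch. The same holds for an initial part of an epoch. Summing gives $3k+O(T^{2/3+\varepsilon})$. Comparing with the true outputs adds at most $k$. ∎

*Proof (Theorem 3).* Apply Lemma 7 with a sufficiently small $\varepsilon'>0$. We can choose $S=O(\gamma^{-2-\varepsilon})$ so that every set $\Psi$ in the list satisfies $3\log|\Psi|\le\gamma S$.

The observer stores an index in the list, initially the first, and the input-output word seen so far in the current block of length $S$. It has $2^{O(S)}$ states. Within a block, it applies Lemma 1 with uniform weights on the indexed set. At the end of the block, it advances the index if no predictor in that set matched the block.

The index never passes a set that covers the true plant, so it advances at most $2^{O(S)}$ times. Every other block contains at most $\gamma S$ errors. Hence $\operatorname{err}_T\le\gamma T+2^{O(S)}$. ∎

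## 5. Optimality of the Exponents

### 5.1 Main Results

**Theorem 4.** There are a finite alphabet $\mathcal U\subset\mathbb R^7\setminus\{0\}$ and a constant $c_0>0$ such that the following hold with $\mathcal Y=\{0,1\}$. Let $\mathcal S$ be the set of Schur-stable plants in $\mathcal P_{2,1}$.

(a) For every sufficiently large $T$, there is $P\in\mathcal S$ such that every observer has $\operatorname{err}_T\ge c_0T^{1/2}$ on some trajectory of $P$.

(b) For every sufficiently large $T$ and every observer, some trajectory of some $P\in\mathcal S$ has $\operatorname{err}_T\ge c_0T^{2/3}$.

(c) For every sufficiently small $\gamma>0$, a finite state observer with error rate $\gamma$ on all of $\mathcal S$ satisfies $\log|\mathcal Q|\ge c_0\gamma^{-2}$.

(d) For every observer, there are one plant in $\mathcal P_{2,1}$, with $\rho(A)=1$, and one trajectory on which $\operatorname{err}_T\ge c_0T^{2/3}$ for infinitely many $T$.

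In (a)–(c), the poles approach the unit circle as $T$ grows or $\gamma$ decreases. Part (d) shows that the exponent in Theorem 2 cannot be lowered even if the constant may depend on the plant and the trajectory.

The proof builds a binary tree of input-output segments, as in the unobservability argument of [1], but with a controlled depth. The plant is an oscillator with one unknown input gain and one very weak input. In $O(k^2)$ steps, a chosen group of $k$ digits of the unknown gain is brought to the scale of the weak input. That input then exposes these digits one at a time, in $O(k)$ steps each. Treating $k$ groups forces $k^2$ errors in $O(k^3)$ steps.

### 5.2 Derivation of Main Results

All implied constants in this subsection are absolute. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$
\varpi=2-\mathrm i,\qquad \zeta=\frac{\bar\varpi}{\varpi}=\frac{3+4\mathrm i}{5},\qquad \Lambda_L=\varpi^{-L}\mathbb Z[\mathrm i],\qquad \mathcal D=\{d\in\mathbb Z[\mathrm i]:|d|\le4\}.
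$$
The lattices $\Lambda_L$ increase with $L$, and $\Lambda_L\Lambda_{L'}\subset\Lambda_{L+L'}$. Every complex number is within $2^{-L}$ of $\Lambda_L$.

**Lemma 8.** If $\omega\in\Lambda_L$ and $|\omega|\le2$, some word of $L+1$ letters from $\mathcal D$ drives $\xi_{t+1}=\zeta\xi_t+d_t$ from $0$ to $\omega$, with $|\xi_t|\le4$ throughout.

*Proof.* Put $\omega_L=\omega$. Suppose that $j\ge1$, $\omega_j\in\Lambda_j$ and $|\omega_j|\le2$. Since $\varpi$ and $\bar\varpi$ are coprime, the Gaussian integers $d$ with $\omega_j-d\zeta^j\in\Lambda_{j-1}$ form a coset of $\varpi\mathbb Z[\mathrm i]$. This lattice has covering radius $\sqrt{5/2}<2$. Choose $d^{(j)}$ in the coset within distance two of $\omega_j\zeta^{-j}$. Then $d^{(j)}\in\mathcal D$, and $\omega_{j-1}=\omega_j-d^{(j)}\zeta^j$ has modulus at most two.

Finish with $d^{(0)}=\omega_0$ and $\omega_{-1}=0$. After the letters $d^{(L)},\dots,d^{(j)}$, the state is $\zeta^{-j}(\omega-\omega_{j-1})$. Both assertions follow. ∎

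**The plants.** Let $\mathcal U=\mathcal D^3\times\{1,2\}$, with letters $(a,b,c,e)$. Consider
$$
x_{t+1}=\zeta x_t+a_t+\tau b_t+\nu c_t,\qquad
y_t=\begin{cases}1,&\operatorname{Re}x_t+20e_t\ge20,\\0,&\text{otherwise.}\end{cases}\tag{8}
$$
Call a step with input $(0,0,0,1)$ a *probe*. Its output tells whether $\operatorname{Re}x_t\ge0$. All other steps will have $e_t=2$, so their output is $1$ as long as $|x_t|\le20$.

Choose a finite or infinite sequence of integers $k_i\ge2$ such that $k_{i+1}\ge2J_i$, where $J_i=k_1^2+\dots+k_i^2$ and $J_0=0$. Put
$$
\nu=\sum_{i\ge1}\varpi^{-2J_i},\qquad \tau=\sum_{j\ge1}\sigma_j3^{-j},\qquad\sigma_j\in\{-1,1\}.
$$
For a finite sequence, $j$ runs up to the last $J_i$. Only the digits $\sigma_j$ are unknown. Write $\tau_j=\sum_{l\le j}\sigma_l3^{-l}$. Then $|\tau|,|\tau_j|\le\frac12$, and
$$
\operatorname{sgn}(\tau-\tau_{j-1})=\sigma_j,\qquad|\tau-\tau_{j-1}|\ge\tfrac12\,3^{-j}.\tag{9}
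$$

**Lemma 9.** Starting from $x_0=0$, there is an input consisting of successive rounds with the following properties.

1. Round $i$ lasts $O(k_i^3)$ steps, contains $k_i^2$ probes, and ends with $|x|\le3/4$. At all times $|x|\le11$.
2. The input up to and including the $j$th probe depends only on $\sigma_1,\dots,\sigma_{j-1}$.
3. At the $j$th probe, $\operatorname{sgn}\operatorname{Re}x=s_j\sigma_j$, where $s_j\in\{-1,1\}$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. In round $i$, every probe has $|\operatorname{Re}x|\ge\delta_i:=3^{-k_i}5^{-J_i}/48$.

*Proof.* Write $x=\alpha+\tau\beta$, where $\alpha$ is the response to $a+\nu c$ and $\beta$ is the response to $b$. Both are determined by the inputs.

Consider round $i$. Put $k=k_i$, $J=J_{i-1}$ and $\eta=\sum_{l\ge i}\varpi^{-2J_l}$. Then $2J\le k$, and
$$
\tfrac12\,5^{-J_i}\le|\eta|\le2\cdot5^{-J_i}\le3^{-J_i},\qquad \nu-\eta\in\Lambda_{2J},\qquad|\nu|,\ |\nu-\eta|\le1.
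$$
In particular, $\log(1/|\eta|)=O(k^2)$. We use two kinds of moves.

*Coarse move.* Suppose $|\alpha|,|\beta|\le\frac12$. In $L+1$ steps we can bring $\alpha$ and $\beta$ within $2^{-L}$ of any two targets of modulus at most $\frac12$. To do so, round the two required forced responses to $\Lambda_L$, and apply Lemma 8 to the inputs $a$ and $b$, with $c=0$.

*Fine move.* Given $|\omega|\le1$, round it to $\omega'\in\Lambda_L$. Both $\omega'$ and $-(\nu-\eta)\omega'$ lie in $\Lambda_{L+2J}$ and have modulus at most two. Feed the corresponding words of Lemma 8 to $c$ and $a$ respectively, with $b=0$. The forced response is exactly $\eta\omega'$. Consequently, for any fixed real $s$, if $|\alpha+s\beta|\le|\eta|$, we can reduce this quantity to at most $2^{-L}|\eta|$ in $L+2J+1$ steps without changing $|\beta|$.

The round consists of $k$ episodes, indexed by $j_0=J,J+k,\dots,J+k(k-1)$. In an episode, put
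$$
\mu=3^{j_0}|\eta|,\qquad\text{so that}\qquad|\eta|\le\mu\le3^{-k}\le\tfrac19.
$$
Make a coarse move toward $(\alpha,\beta)=(-\mu\tau_{j_0},\mu)$ with accuracy $|\eta|/2$. It takes $O(k^2)$ steps and establishes, for $j=j_0+1$,
$$
\tfrac12\mu\le|\beta|\le\tfrac32\mu,\qquad|\alpha+\tau_{j-1}\beta|\le|\eta|.\tag{10}
$$

For $j=j_0+1,\dots,j_0+k$, proceed as follows. A fine move of $O(k)$ steps gives
$$
|\alpha+\tau_{j-1}\beta|\le3^{-k}|\eta|/24.
$$
At least one of $\beta$ and $\zeta\beta$ has real part of absolute value at least $|\beta|/3$. Wait at most one step, with $a=b=c=0$, until $|\operatorname{Re}\beta|\ge|\beta|/3$, and then probe. At the probe,
$$
x=(\alpha+\tau_{j-1}\beta)+(\tau-\tau_{j-1})\beta.
$$
By (9) and (10), the real part of the second term has absolute value at least $3^{-j}\mu/12\ge3^{-k}|\eta|/12$. This proves item 3 with $s_j=\operatorname{sgn}\operatorname{Re}\beta$. Moreover,
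$$
|\alpha+\tau_j\beta|\le|\eta|/24+\tfrac32\,3^{-j}\mu\le|\eta|,
$$
so (10) holds for $j+1$.

Between moves, (10) gives $|\beta|\le\frac16$ and $|\alpha|\le\frac12$. Thus the next coarse move is possible, and $|x|\le\frac34$. During a move, $|x|$ exceeds its starting value by at most $4(1+|\tau|+|\nu|)\le10$. Each episode takes $O(k^2)$ steps. This proves item 1. No choice made up to the $j$th probe uses $\sigma_j$ or a later digit, which is item 2. ∎

*Proof (Theorem 4).* Fix an observer and any starting state of it. By Lemma 9, everything it has seen before predicting the $j$th probe depends only on $\sigma_1,\dots,\sigma_{j-1}$. Changing $\sigma_j$ changes the correct answer. Therefore:

(∗) The map from the digit sequence $\sigma$ to the set of indices of wrongly predicted probes is a bijection onto all subsets of the probe indices.

*(d)* Take an infinite sequence $(k_i)$, and choose $\sigma$ so that every probe is predicted wrongly. Round $i$ ends at a time $T=O(k_i^3)$, and by then there have been at least $k_i^2$ errors.

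*(b)* Use one round, with $k_1=k$ and $\delta=\delta_1$. Append a reset of $L+1=O(k^2)$ steps, specified below, where $2^{-L}\le\delta/4$. The round and the reset form a *cycle* of length at most $K_0k^3$, for an absolute constant $K_0$.

Replace $\zeta$ in (8) by $\varrho\zeta$, with $0<\varrho<1$. Choose $\varrho$ so close to one that the damped and undamped states differ by at most $\delta/4$ for all input words of length at most $K_0k^3$, all $|\tau|\le\frac12$, and all common initial states of modulus at most one. The damped plant belongs to $\mathcal S$.

From any state with $|x_0|\le\delta/2$, the damped plant stays within $3\delta/4$ of the trajectory in Lemma 9. It therefore produces the same outputs and ends the round with $|x|\le1$. For the reset, use Lemma 8 on the input $a$ to choose a word that would bring the undamped plant from this state to within $\delta/4$ of zero. The damped plant then returns to $|x|\le\delta/2$.

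By (∗), some $\sigma$ forces $k^2$ errors in the first cycle. Taking the largest $k$ with $K_0k^3\le T$ proves (b).

*(c)* The cycles just constructed can be repeated indefinitely. Put $M=k^2$. By (∗) and Hoeffding's inequality, for each observer state, the fraction of $\sigma\in\{-1,1\}^M$ that cause at most $M/4$ wrong probes in a round started from that state is at most $e^{-M/8}$.

If $|\mathcal Q|<e^{M/8}$, some $\sigma$ therefore causes more than $M/4$ errors from every observer state. Repeating the cycle on the corresponding plant gives
$$
\liminf_{T\to\infty}\frac{\operatorname{err}_T}{T}\ge\frac1{4K_0k}.
$$
For $k=\lfloor1/(5K_0\gamma)\rfloor$ this exceeds $\gamma$. Hence error rate $\gamma$ requires $|\mathcal Q|\ge e^{k^2/8}$.

*(a)* Take the known plant $x_{t+1}=\zeta x_t+a_t$ with the sensor of (8), and let the unknown initial state be $x_0=\tau=\sum_{j\le k}\sigma_j3^{-j}$. Again $x=\alpha+\tau\beta$, now with $\alpha_0=0$ and $\beta_0=1$. So (10) holds for $j=1$ with $\mu=\eta=1$.

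Run one episode with $j_0=0$, omitting the coarse move and making the fine moves directly through $a$ by Lemma 8. This gives $k$ probes in $O(k^2)$ steps, with $|x|\le6$ throughout and $|\operatorname{Re}x|\ge3^{-k}/24$ at each probe. Statement (∗) holds as before. Sufficiently weak damping, independent of $\sigma$, preserves all the outputs. Taking $k$ proportional to $\sqrt T$ proves (a). ∎

## 6. Illustrative Examples

The examples use $\tau=\sum_{j\ge1}\sigma_j3^{-j}$ and its partial sums $\tau_j$, as in (9). The first two show that Theorem 2 fails if either the finiteness of $\mathcal U$ or the spectral assumption is dropped.

**Example 1.** Allow real inputs, and let $y_t=1$ exactly when $u_t\le\tau$. Under the input $u_t=\tau_t$, the output at time $t$ is decided by the new digit $\sigma_{t+1}$. Every observer can be made to err at every step. This is the classical bisection argument [9].

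**Example 2.** Let $x_{t+1}=3x_t+3u_t$ with $\mathcal U=\{0,\pm1\}$, and let $y_t=1$ exactly when $x_t+u_t\ge0$. Take $x_0=\tau$, $u_0=0$, and $u_t=-\sigma_t$ for $t\ge1$. Then $x_t+u_t=3^t(\tau-\tau_t)$, whose sign is $\sigma_{t+1}$. Every observer can again be made to err at every step, although the plant is known. The mechanism is that of the unstable examples in [1].

The last example shows that a fixed stability margin does not remove the polynomial cost of an unknown parameter.

**Example 3.** Let $x_{t+1}=(x_t+a_t)/3$ with $x_0=0$ and $(a_t,e_t)\in\{0,\pm1\}\times\{1,2\}$. Let $y_t=1$ exactly when $x_t+2e_t\ge2+\tau$. Since $|x_t|\le\frac12$, the output is $1$ whenever $e_t=2$. With $e_t=2$, apply the letters $0,0,\sigma_{j-1},\dots,\sigma_1$. The state is then within $3^{-j-1}/2$ of $\tau_{j-1}$. By (9), the output under the next input $(0,1)$ is decided by $\sigma_j$. Doing this for $j=1,2,\dots$ forces a number of errors of order $\sqrt T$.

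## 7. Conclusions and Future Work

For LTI plants with a finite input alphabet, a polyhedral quantizer and $\rho(A)\le1$, the output can be predicted with vanishing error frequency without any model. Uniformly in the plant parameters, the worst-case error exponent is $1/2$ with a model and $2/3$ without one. The memory exponent of a model-free finite state observer is $2$. The matching lower bounds were proved for one fixed input alphabet.

Several questions remain open. With a fixed stability margin, for instance $\rho(A)\le1/3$, Theorem 2 and Example 3 only place the model-free exponent between $1/2$ and $2/3$. Our proof gives no explicit dependence on the order $n$, and we do not know whether the factor $T^\varepsilon$ can be replaced by a power of $\log T$. Finally, the observers constructed here are not computationally efficient, and it would be useful to know whether efficient ones can attain the same exponents.

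## References

[1] D. Fan and D. C. Tarraf, "Output observability of systems over finite alphabets with linear internal dynamics," arXiv:1607.03193, 2016.

[2] D. C. Tarraf, "A control-oriented notion of finite state approximation," *IEEE Transactions on Automatic Control*, vol. 57, no. 12, 2012.

[3] D. F. Delchamps, "Extracting state information from a quantized output record," *Systems & Control Letters*, vol. 13, 1989.

[4] N. Dubbini, B. Piccoli, and A. Bicchi, "Left invertibility of discrete-time output-quantized systems: the linear case with finite inputs," arXiv:1103.4039, 2011.

[5] L. Y. Wang, J.-F. Zhang, and G. G. Yin, "System identification using binary sensors," *IEEE Transactions on Automatic Control*, vol. 48, no. 11, 2003.

[6] B. DasGupta and E. D. Sontag, "Sample complexity for learning recurrent perceptron mappings," *IEEE Transactions on Information Theory*, vol. 42, no. 5, 1996.

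[7] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," arXiv:2002.02064, 2020.

[8] C.-F. Pai and Y. Zheng, "Online nonstochastic prediction: Logarithmic regret via predictive online least squares," arXiv:2605.04364, 2026.

[9] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[10] A. Block, M. Simchowitz, and R. Tedrake, "Smoothed online learning for prediction in piecewise affine systems," arXiv:2301.11187, 2023.

[11] S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin, "Learning with simulators: No regret in a computationally bounded world," arXiv:2606.13576, 2026.

[12] V. Raman, U. Subedi, and A. Tewari, "The complexity of sequential prediction in dynamical systems," arXiv:2402.06614, 2024.

[13] N. Littlestone and M. K. Warmuth, "The weighted majority algorithm," *Information and Computation*, vol. 108, 1994.

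[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proceedings of the Conference on Learning Theory*, 2009.

[15] T. Radzik, "Fractional combinatorial optimization," in *Handbook of Combinatorial Optimization*, Kluwer, 1998.

[16] E. Bombieri and J. Pila, "The number of integral points on arcs and ovals," *Duke Mathematical Journal*, vol. 59, 1989.

[17] J. Pila and A. J. Wilkie, "The rational points of a definable set," *Duke Mathematical Journal*, vol. 133, 2006.

[18] P. Habegger, "Diophantine approximations on definable sets," *Selecta Mathematica*, vol. 24, 2018; arXiv:1608.04547.

[19] J.-M. Lion and J.-P. Rolin, "Théorème de préparation pour les fonctions logarithmico-exponentielles," *Annales de l'Institut Fourier*, vol. 47, no. 3, 1997.

[20] L. van den Dries and P. Speissegger, "O-minimal preparation theorems," in *Model Theory and Applications*, Quaderni di Matematica, vol. 11, 2002.

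[21] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," in *Advances in Neural Information Processing Systems*, 2013.

[22] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968.

[23] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *Comptes Rendus de l'Académie des Sciences, Série I*, vol. 316, 1993.
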